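# A short proof of the power law decay in fractional powers of positive semidefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian positive semidefinite, let $\alpha\in(0,1)$, and let the nodes $i,j$ have distance $d\ge2$ in the graph of $A$. Schweitzer proved an explicit bound of order $d^{-2\alpha}$ for $|[A^\alpha]_{ij}|$. It is a sum of three nonnegative terms and rests on the Hochbruck–Lubich estimates for the matrix exponential. We give a short, self-contained proof that the last term alone is already an upper bound. The proof uses one elementary inequality for Chebyshev polynomials. We also give a closed-form bound for all Bernstein functions of such matrices, and we show that our bound for $A^\alpha$ is optimal over this class of matrices up to a factor of 18.

**Key words.** matrix functions, fractional powers, Bernstein functions, off-diagonal decay, Chebyshev polynomials, graph Laplacian

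## 1. Introduction

This paper concerns the size of the entries of $A^\alpha$, where $A\in\mathbb C^{n\times n}$ is Hermitian positive semidefinite and $\alpha\in(0,1)$. When $A$ is a graph Laplacian, these entries determine the jump rates of a nonlocal random walk, and one wants to know how fast they decrease with the graph distance $d(i,j)$. Benzi, Bertaccini, Durastante and Simunec [1] obtained the rate $d(i,j)^{-\alpha}$. Schweitzer [14] improved it to $d(i,j)^{-2\alpha}$, with explicit constants; see [9] for a recent use of this result.

The proof in [14] writes $A^\alpha$ as an integral of matrix exponentials and splits the integral into three ranges. On two of them it inserts estimates from [3], which depend on the analysis of the Lanczos method by Hochbruck and Lubich [11]. The resulting integrals are evaluated in terms of incomplete gamma functions. We avoid these steps and show directly that
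$$
|[A^\alpha]_{ij}|\le\frac{1-\alpha}{2}\left(\frac{2\rho(A)}{d(i,j)^2}\right)^{\alpha}\qquad\text{for } d(i,j)\ge2, \tag{1.1}
$$
where $\rho(A)$ is the spectral radius. This implies Schweitzer's bound for every $\alpha\in(0,1)$ and every distance $d(i,j)\ge 2$. The proof quotes no decay estimate and no approximation theorem.

The framework is classical. Bounding entries by polynomial approximation goes back to Demko, Moss and Smith [8], and normalized Chebyshev polynomials are familiar from the analysis of conjugate gradients. Resolvent bounds were integrated in [3, 10] to treat Cauchy–Stieltjes functions. The closest earlier argument known to us is that of Benzi, Rinelli and Simunec [2, Theorem 2.2]. They approximate $z\log z$, also on intervals containing zero, by integrating the exact best approximation error of $1/(z+t)$.

The rate $d(i,j)^{-2\alpha}$ by itself can also be deduced from Bernstein's theorem on the approximation of $|x|^{2\alpha}$ [4]. Bernstein already used interpolation at Chebyshev nodes for this function; see [13]. To recover the theorem of [14], however, one needs an explicit constant that is valid at every distance and vanishes as $\alpha\to1$. Our contribution is to use the nonnegative polynomial $1+T_d$, where $T_d$ is the Chebyshev polynomial, and to bound it from below by the square of a linear function. The one integral that remains is then a derivative of the integral representing $z^\alpha$, so it does not have to be computed.

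Section 2 collects the elementary facts we need. Section 3.1 proves (1.1) and Schweitzer's theorem, and it uses nothing that comes later. Section 3.2 treats general Bernstein functions. Section 4 discusses graph Laplacians and sharpness, and Section 5 concludes.

## 2. Basics

### 2.1. Fractional powers

For $\alpha\in(0,1)$ define $c_\alpha>0$ by $1/c_\alpha=\int_0^\infty s^{\alpha-1}(1+s)^{-1}\,\mathrm ds$. Then
$$
z^\alpha=c_\alpha\int_0^\infty\frac{z}{z+t}\,t^{\alpha-1}\,\mathrm dt,\qquad z\ge0. \tag{2.1}
$$
This is trivial for $z=0$ and follows from the substitution $t=zs$ for $z>0$. Dividing by $z$, differentiating, and multiplying by $-z^2$ gives
$$
(1-\alpha)z^\alpha=c_\alpha\int_0^\infty\left(\frac{z}{z+t}\right)^2t^{\alpha-1}\,\mathrm dt,\qquad z>0. \tag{2.2}
$$

### 2.2. Chebyshev polynomials

The Chebyshev polynomial $T_d$ has degree $d$ and satisfies $T_d(\cos\theta)=\cos d\theta$ and $T_d(\cosh\theta)=\cosh d\theta$. For $d\ge2$ put
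$$
w_d(z)=\tfrac12\bigl(1+T_d(1-2z)\bigr).
$$
By the double angle formulas, $w_d(\sin^2\theta)=\cos^2 d\theta$ and $w_d(-\sinh^2\theta)=\cosh^2 d\theta$. It follows that
$$
0\le w_d(z)\le1\quad\text{for } z\in[0,1],\qquad\qquad w_d(-t)\ge\left(1+\frac{d^2t}{2}\right)^2\quad\text{for } t\ge0. \tag{2.3}
$$
For the second inequality, write $t=\sinh^2\theta$ with $\theta\ge0$. Since $d/2\ge1$, convexity gives $\sinh(d\theta/2)\ge\frac d2\sinh\theta$. Hence $\cosh d\theta=1+2\sinh^2(d\theta/2)\ge1+d^2t/2$.

### 2.3. Matrix functions and graphs of matrices

For Hermitian $A$, the matrix $f(A)$ is obtained by applying $f$ to the eigenvalues in a unitary diagonalization. The graph of $A$ has an edge between $i\ne j$ whenever $a_{ij}\ne0$, and $d(i,j)$ is the length of a shortest path from $i$ to $j$.

Expanding the matrix product shows that $[A^k]_{ij}=0$ for $0\le k<d(i,j)$. If no path joins $i$ and $j$, then $[f(A)]_{ij}=0$, because $f(A)$ is a polynomial in $A$. We therefore consider only finite distances from now on.

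Let $i\ne j$ and let $p$ be a real polynomial of degree less than $d(i,j)$. Then
$$
0\le f-p\le\varepsilon\ \text{ on the spectrum of }A\quad\Longrightarrow\quad|[f(A)]_{ij}|\le\frac\varepsilon2. \tag{2.4}
$$
Indeed, $f(A)-p(A)-\frac\varepsilon2I$ has the same $(i,j)$ entry as $f(A)$, and its spectral norm is at most $\varepsilon/2$.

## 3. Decay in fractional powers and other Bernstein functions

### 3.1. Fractional powers of positive semidefinite matrices

We first state the theorem to be reproved. Here $\gamma(x,s)=\int_0^st^{x-1}e^{-t}\,\mathrm dt$ and $\Gamma(x,s)=\int_s^\infty t^{x-1}e^{-t}\,\mathrm dt$.

**Theorem 3.1** (Theorem 3.3 in [14]). *Let $A\in\mathbb C^{n\times n}$ be Hermitian positive semidefinite with spectral radius $\rho$, let $\alpha\in(0,1)$, and let $d=d(i,j)\ge2$. Then*
$$
\begin{aligned}
|[A^\alpha]_{ij}|\le\frac{\alpha}{\Gamma(1-\alpha)}\Bigg(&\frac{10e^d\rho^\alpha}{4^\alpha d^d}\,\gamma\Bigl(d-\alpha-1,\frac d2\Bigr)\\
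&+10\Bigl(\frac{5\rho}{4d^2}\Bigr)^{\alpha}\Bigl(\Gamma\bigl(\alpha,\tfrac45\bigr)-\Gamma\bigl(\alpha,\tfrac{2d}5\bigr)\Bigr)+\frac{\rho^\alpha}{\alpha\,d^{2\alpha}}\Bigg).
\end{aligned}\tag{3.1}
$$

The only estimate we need concerns the resolvent.

**Lemma 3.2.** *Let $A$ be Hermitian with spectrum in $[0,1]$, let $d=d(i,j)\ge2$, and put $h=2/d^2$. Then for all $t>0$,*
$$
\bigl|[t(A+tI)^{-1}]_{ij}\bigr|\le\frac12\left(\frac{h}{h+t}\right)^2.
$$

*Proof.* The function
$$
p(z)=\frac{t}{z+t}\left(1-\frac{w_d(z)}{w_d(-t)}\right)
$$
is a polynomial of degree $d-1$, since the bracket vanishes at $z=-t$. For $z\in[0,1]$, (2.3) gives
$$
0\le\frac{t}{z+t}-p(z)=\frac{t}{z+t}\cdot\frac{w_d(z)}{w_d(-t)}\le\frac1{w_d(-t)}\le\left(\frac{h}{h+t}\right)^2.
$$
Now apply (2.4). ∎

**Theorem 3.3.** *Under the assumptions of Theorem 3.1,*
$$
|[A^\alpha]_{ij}|\le\frac{1-\alpha}{2}\left(\frac{2\rho}{d^2}\right)^{\alpha}\le\frac{\rho^\alpha}{\Gamma(1-\alpha)\,d^{2\alpha}}. \tag{3.2}
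$$

*Proof.* By scaling we may assume $\rho=1$. Applying (2.1) to each eigenvalue gives
$$
A^\alpha=c_\alpha\int_0^\infty\bigl(I-t(A+tI)^{-1}\bigr)\,t^{\alpha-1}\,\mathrm dt. \tag{3.3}
$$
Since $i\ne j$, Lemma 3.2 and (2.2) yield, with $h=2/d^2$,
$$
|[A^\alpha]_{ij}|\le\frac{c_\alpha}{2}\int_0^\infty\left(\frac{h}{h+t}\right)^2t^{\alpha-1}\,\mathrm dt=\frac{1-\alpha}{2}\,h^\alpha .
$$
This is the first inequality. The second follows from $2^{\alpha}\le2$ and $(1-\alpha)\Gamma(1-\alpha)=\Gamma(2-\alpha)\le1$, which holds because $\Gamma$ is convex and $\Gamma(1)=\Gamma(2)=1$. ∎

*Proof of Theorem 3.1.* The right-hand side of (3.2) is exactly the contribution of the third term in (3.1). The other two terms are nonnegative, since $d-\alpha-1>0$ and $2d/5\ge4/5$. ∎

For $\alpha=\frac12$, the theorem in [14] also records a version in terms of error functions. That version is again a sum of three nonnegative terms, the last being $\sqrt{\rho/\pi}\,/d$, so it too follows from (3.2).

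### 3.2. General Bernstein functions and the positive definite case

A *Bernstein function* is a smooth function $f:(0,\infty)\to[0,\infty)$ with $(-1)^{k-1}f^{(k)}\ge0$ for all $k\ge1$. We extend it continuously to $0$. The method of [14] applies to this whole class, and so does the polynomial $w_d$.

We interpolate at double nodes, a classical device in one-sided approximation [5]. Two standard facts about divided differences with possibly repeated nodes are needed [7]. The first is Newton's formula
$$
f(z)=\sum_{k=0}^{d-1}f[x_1,\dots,x_{k+1}]\prod_{l=1}^k(z-x_l)+f[x_1,\dots,x_d,z]\prod_{l=1}^d(z-x_l). \tag{3.4}
$$
The second is that $f[y_0,\dots,y_k]=f^{(k)}(\eta)/k!$ for some $\eta$ in the convex hull of the nodes. For a Bernstein function and positive nodes, this gives
$$
(-1)^{k-1}f[y_0,\dots,y_k]\ge0,\qquad k\ge1. \tag{3.5}
$$

**Theorem 3.4.** *Let $f$ be a Bernstein function and let $A$ be Hermitian with spectrum in $[a,b]$, where $0\le a<b$. Let $d=d(i,j)\ge2$ and put $\xi=a+(b-a)\sin^2\frac{\pi}{2d}$. Then*
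$$
|[f(A)]_{ij}|\le\frac{f(\xi)-\xi f'(\xi)-f(0)}{1+T_d\bigl(\frac{b+a}{b-a}\bigr)}. \tag{3.6}
$$

*Proof.* The polynomial $w_d$ vanishes at the points $\sin^2\frac{(2k-1)\pi}{2d}\in(0,1)$ for $1\le k\le\lfloor d/2\rfloor$. These zeros are at least double, because $w_d\ge0$ on $[0,1]$. For odd $d$ it also vanishes at $1$. This accounts for all $d$ zeros. Hence the zeros $x_1,\dots,x_d$ of $v(z)=w_d\bigl(\frac{z-a}{b-a}\bigr)$ are positive, and we may number them so that $x_1=x_2=\xi$.

Let $p(z)$ be the sum over $k$ in (3.4), a polynomial of degree less than $d$. At $z=0$ its terms with $k\ge2$ are nonpositive by (3.5), so
$$
p(0)\le f(\xi)-\xi f'(\xi).
$$
For $z>0$, formula (3.4) reads
$$
p(z)-f(z)=g(z)\,\frac{v(z)}{v(0)},\qquad g(z)=(-1)^{d-1}x_1\cdots x_d\,f[x_1,\dots,x_d,z].
$$
By (3.5) we have $g\ge0$ and $g'(z)=(-1)^{d-1}x_1\cdots x_d\,f[x_1,\dots,x_d,z,z]\le0$. Thus $g(z)\le g(0+)=p(0)-f(0)$. Since $0\le v\le1$ on $[a,b]$ and $v(0)>0$, we obtain
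$$
0\le p(z)-f(z)\le\frac{f(\xi)-\xi f'(\xi)-f(0)}{v(0)},\qquad z\in[a,b],
$$
where the case $z=a=0$ follows by continuity. Apply (2.4) to $-f$ and $-p$, and note that $2v(0)$ is the denominator in (3.6). ∎

Taking $a=0$ and $b=\rho(A)$ gives $|[f(A)]_{ij}|\le\frac12f\bigl(\pi^2\rho(A)/(4d^2)\bigr)$. If $a>0$, put $q=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Then $T_d\bigl(\frac{b+a}{b-a}\bigr)=\frac12(q^d+q^{-d})$, and so $|[f(A)]_{ij}|\le2f(\xi)\,q^d$.

**Remark 3.5.** Theorem 3.4 also recovers the integral bound for general Bernstein functions in [14, Lemma 3.2]. Let the spectrum of $A$ lie in $[0,4r]$, and let $d=d(i,j)\ge2$, $t>0$, $u=rt$ and $\theta\ge0$. Apply (3.6) to $f(z)=1-e^{-tz}$ and $A+aI$, with $a=2r(\cosh\theta-1)$ and $b=a+4r$. The numerator is at most $1$ and the denominator is $1+\cosh d\theta$. This gives an estimate of Carne–Varopoulos type (cf. [6]),
$$
|[e^{-tA}]_{ij}|\le2\exp\bigl(2u(\cosh\theta-1)-d\theta\bigr).
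$$

- If $d\le2u$, take $\theta=d/(2u)\le1$. Then $\cosh\theta-1\le\frac35\theta^2$, so the bound is at most $2e^{-d^2/(5u)}$.
- If $d\ge2u$, take $e^\theta=d/u$. Then $2u\cosh\theta\le d+u/2$, so the bound is at most $2e^{-3u/2}(eu/d)^d\le10u^{-1}e^{-u}(eu/d)^d$.

For $d\ge2$, these imply the two estimates that [14] imports from [3, 11]. Lemma 3.2 of [14] results from integrating them against the Lévy measure of $f$. ⋄

## 4. Application to the fractional graph Laplacian

### 4.1. Power law decay

Let $G$ be a simple undirected graph with maximum degree $\Delta$. Its Laplacian $L_G$, the degree matrix minus the adjacency matrix, has spectrum in $[0,2\Delta]$ by Geršgorin's theorem. Theorem 3.3 therefore gives the following bound.

**Corollary 4.1.** *For $\alpha\in(0,1)$ and $d(i,j)\ge2$,*
$$
|[L_G^\alpha]_{ij}|\le\frac{1-\alpha}{2}\,(4\Delta)^\alpha\,d(i,j)^{-2\alpha}.
$$

For a chain, the constant is about $0.71$ when $\alpha=\frac12$ and about $0.63$ when $\alpha=\frac14$. The corresponding asymptotic constants reported in [14, Example 4.3] are $3.43$ and $2.18$.

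### 4.2. Sharpness of the bound

Over all Hermitian positive semidefinite matrices, (1.1) can be improved by at most an absolute factor. The example below is tridiagonal. For a general connection between tridiagonal matrices and best polynomial approximation, see Montanaro and Shao [12].

**Example 4.2.** Let $d\ge2$ and let $L$ be the Laplacian of the chain with nodes $0,\dots,d$. Put
$$
M=\operatorname{diag}(d-1,1,\dots,1,d-1),\qquad A=M^{-1/2}LM^{-1/2}.
$$
Then $A$ is positive semidefinite, $\rho(A)\le4$, and the nodes $0$ and $d$ have distance $d$. The kernel of $A$ is spanned by $M^{1/2}(1,\dots,1)^T$, so the orthogonal projector onto it has $(0,d)$ entry $\frac13$. This projector is the limit of $t(A+tI)^{-1}$ as $t\to0$.

Let $\lambda_1,\dots,\lambda_d$ be the positive eigenvalues of $A$ and put $\sigma=\sum_k1/\lambda_k$. Since $A$ is tridiagonal, Cramer's rule shows that $[(A+tI)^{-1}]_{0d}\det(A+tI)$ does not depend on $t$. Hence
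$$
[t(A+tI)^{-1}]_{0d}=\frac13\prod_{k=1}^d\Bigl(1+\frac t{\lambda_k}\Bigr)^{-1}\ge\frac13e^{-\sigma t}.
$$
Let $\hat A$ and $\hat L$ be obtained by deleting row and column $0$. Then $[\hat L^{-1}]_{kl}=\min\{k,l\}$, and eigenvalue interlacing gives
$$
\sigma\le\operatorname{tr}\hat A^{-1}=\sum_{k=1}^dkM_{kk}=\tfrac32d(d-1)\le\tfrac32d^2.
$$
From (3.3) and the beta integral $1/c_\alpha=\Gamma(\alpha)\Gamma(1-\alpha)$ we conclude that
$$
|[A^\alpha]_{0d}|\ge\frac{\sigma^{-\alpha}}{3\,\Gamma(1-\alpha)}\ge\frac{1-\alpha}{3}\left(\frac{2}{3d^2}\right)^{\alpha}.
$$
The bound (1.1) exceeds this by a factor of at most $\frac32\cdot12^\alpha\le18$, for every $d\ge2$ and $\alpha\in(0,1)$. ⋄

For $d\ge3$ these matrices are not graph Laplacians, so the example does not address the faster decay conjectured for $L_G^\alpha$ in [14, Section 4.2].

## 5. Conclusions

Schweitzer's bound for fractional powers of Hermitian positive semidefinite matrices follows from the Chebyshev inequality (2.3) and the representation (2.1), and two of its three terms can be dropped. The resulting estimate is optimal over this class up to a factor of 18. Interpolation at the zeros of the same polynomial gives a closed-form bound for every Bernstein function, in both the semidefinite and the definite case, at all distances $d(i,j)\ge2$.
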